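# Sharp Error Bounds for Closed-Form Gaussian Predictives in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with Gaussian logits predicts by averaging a normalised vector of activations. Mucsányi, Da Costa and Hennig proposed averaging first and normalising afterwards, which needs neither sampling nor logit correlations. They bounded the resulting KL error asymptotically, for the sigmoid and for means and variances in a compact set. We prove explicit bounds for all means, all covariance matrices and any number $C$ of classes. If the logit variances are at most $\sigma^2$, exchanging the two operations costs at most $\min\{\sigma^4/8,\sigma^2/2\}$ for the sigmoid and the softmax. For normCDF, which the earlier proof could not treat, the same holds with $\sigma^2$ replaced by $2\sigma^2\log(eC/m)$, where $m$ is the expected sum of the activations. No method that ignores correlations can improve either constant, and for the softmax the closed form is exactly minimax at every variance level. On compact sets we obtain the optimal rate, which is $C^{-2}$ for independent logits. We also sharpen the bound on the additional error caused by the probit approximation.

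## 1 Introduction

Consider a classifier with $C$ classes which, at a given input, returns a Gaussian logit vector $\boldsymbol Y\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ with variances $\sigma_c^2=\Sigma_{cc}$. An activation $\varphi\colon\mathbb R\to(0,\infty)$ turns it into a random probability vector:
$$
Q_c=\varphi(Y_c),\qquad S=\sum_{c=1}^C Q_c,\qquad \boldsymbol P=\boldsymbol Q/S .
$$
We study three activations: $\exp$, which gives the softmax, the logistic sigmoid $\rho$, and the standard Normal distribution function $\Phi$ (normCDF).

The *predictive* $\boldsymbol p$ is a $C$-dimensional integral. Mucsányi, Da Costa and Hennig [1] approximate it by a vector $\tilde{\boldsymbol p}$ built from one-dimensional integrals:
$$
\boldsymbol p:=\mathbb E[\boldsymbol P],\qquad \tilde p_c:=\frac{q_c}{m},\qquad q_c:=\mathbb E[Q_c],\qquad m:=\mathbb E[S]. \tag{1}
$$
For $\exp$ and $\Phi$ these are explicit: $q_c=e^{\mu_c+\sigma_c^2/2}$ and $q_c=\Phi(\mu_c/\sqrt{1+\sigma_c^2})$, respectively. For $\rho$, they substitute the *probit approximation* $\hat q_c=\rho(\mu_c/\sqrt{1+\pi\sigma_c^2/8})$ and report $\hat{\boldsymbol p}:=\hat{\boldsymbol q}/\sum_c\hat q_c$.

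Their main theorem [1, Theorems 3.1 and C.2] takes $\varphi=\rho$ and all pairs $(\mu_c,\sigma_c^2)$ in a compact set $\mathcal K$. It states that
$$
\mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})\le M(\mathcal K)+O(\operatorname{Var}S),
\qquad
\mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})\le M(\mathcal K)+O\big(\max_c\operatorname{Var}(Q_c)^{2-\epsilon}\big) \tag{2}
$$
as the respective variances tend to zero. Here $\epsilon>0$ is arbitrary and $M(\mathcal K)$ accounts for the probit approximation. The implied constants and their dependence on $C$ are unspecified. The proof uses negative moments of $S$, which can be infinite for normCDF, and its authors note that it fails there.

**Summary of Contributions.** We strengthen (2) by:

1. Proving explicit bounds for all three activations, with no compactness or small-variance assumption (Theorem 3.1).
2. Determining the decay in $C$ in the setting of (2), and removing both $\epsilon$ and $M(\mathcal K)$ from its second bound (Corollary 3.2).
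3. Proving matching lower bounds, with sharp constants against every method that uses only means and variances (Section 4).
4. Showing that the probit step can make the error unbounded at fixed variance, and that a short explicit sum avoids this (Section 5).

> **Main guarantee.** Put $\sigma=\max_c\sigma_c$. Let $\tau^2=\sigma^2$ for the softmax and sigmoid, and $\tau^2=2\sigma^2\log(eC/m)$ for normCDF. Whatever the correlations are,
> $$\mathrm{KL}(\boldsymbol p,\tilde{\boldsymbol p})\le\min\{\tau^4/8,\ \tau^2/2\}.$$

## 2 Related Work

The probit approximation goes back to Spiegelhalter and Lauritzen [2] and MacKay [3]. Multi-class formulas for the softmax include Daunizeau's expansions [4], the mean-field approximation [5] and the Laplace bridge [6]. Cotton [7] computes choice probabilities by quadrature when the covariance is known and structured. The approximation (1) is taken from [1], and (2) is the strongest earlier guarantee for it that we know.

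The scalar integral $\mathbb E\rho(Y)$ has its own literature. Pirjol [8] gives convergent series. Li [9] certifies the minimax Normal mixtures of Monahan and Stefanski and also considers relative accuracy in the tails. Our scalar formula in Section 5 applies the series acceleration of Cohen, Rodriguez Villegas and Zagier [10]. We claim no novelty for that device.

In statistical mechanics, $\boldsymbol p$ is an averaged quenched Gibbs measure and $\tilde{\boldsymbol p}$ is the annealed one. Chu and Raginsky [11] bound Gibbs averages and free energies of Gaussian vectors, whereas we compare the two measures. For $\exp$ and $\rho$, our bound $\sigma^2/2$ follows quickly from classical Gaussian concentration. The quartic bound needs a different argument.

That argument borrows two ideas. One is to interpolate along a Brownian motion while varying an exponent, as in Neveu's proof of hypercontractivity [12] (compare Gross [13]). The other is to bound a relative entropy from below by integrating a Cramér–Rao type inequality along a mixture path, as Nishiyama and Sason do [14, 15].

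## 3 The Error of Closed-Form Predictives

### 3.1 Motivation from Small Variances

The constant $1/8$ can be anticipated by a formal expansion, which the proofs do not use. Take $\varphi=\exp$, write $\Sigma_{cc'}=\langle v_c,v_{c'}\rangle$, and put $\bar v=\sum_c\tilde p_cv_c$. The identity $p_c-\tilde p_c=-\operatorname{Cov}(P_c,S)/m$ gives, to leading order,
$$
\mathrm{KL}(\boldsymbol p,\tilde{\boldsymbol p})\approx\frac12\sum_c\tilde p_c\langle v_c-\bar v,\bar v\rangle^2\le\frac12|\bar v|^2\big(\sigma^2-|\bar v|^2\big)\le\frac{\sigma^4}{8}.
$$
We will show that the final bound holds with no remainder term.

### 3.2 The General Setting

From now on, $\boldsymbol\mu\in\mathbb R^C$ and the positive semidefinite matrix $\boldsymbol\Sigma$ are arbitrary. With $\sigma=\max_c\sigma_c$, define
$$
\tau^2:=\begin{cases}\sigma^2,&\varphi\in\{\exp,\rho\},\\ 2\sigma^2\log(eC/m),&\varphi=\Phi,\end{cases}
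\qquad V:=\frac{\operatorname{Var}S}{m^2},\qquad \eta:=\frac{\|\boldsymbol\Sigma\|}{m},
$$
where $\|\cdot\|$ is the operator norm. For normCDF we have $m<C$, so $\tau\ge\sigma$ in all cases.

Given any positive approximations $\hat q_c$ to $q_c$, let $\hat{\boldsymbol p}$ be their normalisation, and measure their error by
$$
\omega:=\max_c\log\frac{q_c}{\hat q_c}-\min_c\log\frac{q_c}{\hat q_c}.
$$
For $\exp$ and $\Phi$ we take $\hat q_c=q_c$, so that $\omega=0$.

### 3.3 Analysis of the Approximation Error

**Theorem 3.1.** *Let $\varphi\in\{\exp,\rho,\Phi\}$ and $d:=\mathrm{KL}(\boldsymbol p,\tilde{\boldsymbol p})$. The following hold for all $C$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$.*

*(a)* $\ d\le\min\{\tau^4/8,\ \tau^2/2,\ 4\tau^2V\}$.

*(b) If $\varphi\in\{\rho,\Phi\}$, then $V\le\eta$ and* $\ d\le10(1+\tau^2)^2\,\eta V$.

*(c)* $\ \mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})\le\min\big\{d+\omega,\ (\sqrt d+\omega/\sqrt8)^2\big\}$.

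The proof is in Appendices A and B.

To compare with (2), regard $q$ and $\hat q$ as functions of a mean and a variance. The constant of [1] is
$$
M(\mathcal K)=\log\frac{1+\delta/q_{\min}}{1-\Delta},\qquad
q_{\min}=\inf_{\mathcal K}q,\quad \delta=\sup_{\mathcal K}(\hat q-q)_+,\quad \Delta=\sup_{\mathcal K}\frac{q-\hat q}{q}.
$$
We have put a positive part in $\delta$, which the proof in [1] also requires. For normCDF, $M(\mathcal K)=0$.

**Corollary 3.2.** *Take $\varphi=\rho$ with the probit approximation, or $\varphi=\Phi$. Let all $(\mu_c,\sigma_c^2)$ lie in a compact set $\mathcal K\subset\mathbb R\times[0,\infty)$. There is a constant $c_{\mathcal K}$, independent of $C$ and of the correlations, such that*
$$
\mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})\le\min\Big\{M(\mathcal K),\frac{M(\mathcal K)^2}{4}\Big\}+c_{\mathcal K}\frac{\|\boldsymbol\Sigma\|\operatorname{Var}S}{C^3}, \tag{3}
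$$
$$
\mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})\le c_{\mathcal K}\max_c\operatorname{Var}(Q_c)^2 . \tag{4}
$$

Since $\|\boldsymbol\Sigma\|\le C\sigma^2$, the last term of (3) is $O(\operatorname{Var}(S)/C^2)$. Thus (3) and (4) imply the two bounds in (2). By Theorem 3.1(b), the same term is also $O(\|\boldsymbol\Sigma\|^2/C^2)$. For independent logits it therefore decays as $C^{-2}$, even when $\operatorname{Var}S$ grows linearly in $C$.

## 4 Optimality of the Closed Form

### 4.1 Methods That Ignore Correlations

A *marginal rule* is any map $\boldsymbol g$ from lists $(\mu_c,\sigma_c^2)_{c\le C}$ to probability vectors, with no restriction on its computational cost. For $t>0$ let
$$
\mathcal W_\varphi(t):=\sup_{\tau\le t}\mathrm{KL}(\boldsymbol p,\tilde{\boldsymbol p}),\qquad
\mathcal R_\varphi(t):=\inf_{\boldsymbol g}\ \sup_{\tau\le t}\mathrm{KL}(\boldsymbol p,\boldsymbol g),
$$
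where the suprema run over all $(C,\boldsymbol\mu,\boldsymbol\Sigma)$ with $\tau\le t$.

**Theorem 4.1.** *For each $\varphi\in\{\exp,\rho,\Phi\}$ and $t>0$,*
$$
\mathcal W_{\exp}(t)\le\mathcal R_\varphi(t)\le\mathcal W_\varphi(t)\le\min\{t^4/8,\ t^2/2\}.
$$
*All four quantities are asymptotic to $t^4/8$ as $t\to0$, and to $t^2/2$ as $t\to\infty$. The first inequality persists if the supremum defining $\mathcal R_\varphi$ is restricted to $m=1$.*

The proof is in Appendix C.1. Taking $\varphi=\exp$ shows that $\operatorname{softmax}\big((\mu_c+\sigma_c^2/2)_c\big)$ is an exactly minimax marginal rule for every $t$.

The logarithm in the normCDF bound is also necessary. The instances in the proof have variances $t^2/(2\log(eC))\to0$, yet their error stays bounded away from zero as $C\to\infty$.

### 4.2 Sharpness on Compact Sets

**Proposition 4.2.** *Let $\varphi\in\{\rho,\Phi\}$.*

*(i) Take $C=2N$ independent centred logits, $N$ with variance $s^2$ and $N$ with variance zero. Let $v=\max_c\operatorname{Var}Q_c$. Then $\hat{\boldsymbol p}=\tilde{\boldsymbol p}$, $V=v/N$, $\eta=s^2/N$, and*
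$$\mathrm{KL}(\boldsymbol p,\tilde{\boldsymbol p})\ge\frac{2v^2}{9N^2}.$$

*(ii) There is a family of two-class instances, with parameters in a fixed compact set, along which $\operatorname{Var}S\to0$ and $\mathrm{KL}(\boldsymbol p,\tilde{\boldsymbol p})/\operatorname{Var}S$ is bounded away from zero.*

The proof is in Appendix C.2. With $s$ fixed, (i) shows that Theorem 3.1(b) and the rate $C^{-2}$ are tight up to constants. With $N=1$ and $s\to0$, it shows that the exponent in (4) is optimal. By (ii), the exponent of $\operatorname{Var}S$ in Theorem 3.1 cannot be raised either.

## 5 The Scalar Step for the Sigmoid

For the sigmoid it remains to control $\omega$. Both results below are proved in Appendix D.

**Proposition 5.1.** *For the probit approximation, put $\beta=\max_c(-\mu_c)_+$. Then*
$$
\omega\le(1+\beta/5)\sigma^2,\qquad \mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})\le(2+\beta/5)^2\sigma^4/8 .
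$$
*No bound depending on $\sigma$ alone exists: for each $\sigma>0$, $\mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})$ is unbounded over instances with independent logits and $m=1$.*

The obstruction is the relative error of the probit approximation on unlikely classes. To avoid it, let $T_n$ be the Chebyshev polynomial of the first kind, and define $b_0,\dots,b_{n-1}$ by
$$
\sum_{k=0}^{n-1}b_kx^k=\frac{1-T_n(1-2x)/T_n(3)}{1+x}.
$$
The right side is a polynomial because its numerator vanishes at $x=-1$. Put $I_k(\mu,s)=e^{k\mu+k^2s^2/2}\,\Phi(-\mu/s-ks)$ and
$$
\hat q_c=\sum_{k=0}^{n-1}b_k\big[I_{k+1}(\mu_c,\sigma_c)+I_k(-\mu_c,\sigma_c)\big], \tag{5}
$$
with $\hat q_c=\rho(\mu_c)$ when $\sigma_c=0$. This takes $O(nC)$ evaluations of $\exp$ and $\Phi$.

**Proposition 5.2.** *For every $n\ge1$ and all $C,\boldsymbol\mu,\boldsymbol\Sigma$, the choice (5) satisfies $\omega\le5^{1-n}$. Hence*
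$$\mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})\le(\sigma^2+5^{1-n})^2/8 .$$

## 6 Conclusion and Limitations

The worst-case cost of exchanging averaging and normalisation is governed by the single scale $\tau$. For small and for large $\tau$, its leading term can be reduced only by using the correlations.

We have not optimised the constants $4$ and $10(1+\tau^2)^2$. Exact minimaxity at intermediate scales is proved only for the softmax, and the minimax statements allow $C$ to be arbitrarily large. Proposition 5.2 assumes exact arithmetic. The second-order Dirichlet approximations of [1] are not analysed here.

## References

[1] B. Mucsányi, N. Da Costa, P. Hennig. Rethinking approximate Gaussian inference in classification. NeurIPS 2025. arXiv:2502.03366.

[2] D. Spiegelhalter, S. Lauritzen. Sequential updating of conditional probabilities on directed graphical structures. *Networks* 20, 1990.

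[3] D. MacKay. The evidence framework applied to classification networks. *Neural Computation* 4, 1992.

[4] J. Daunizeau. Semi-analytical approximations to statistical moments of sigmoid and softmax mappings of normal variables. arXiv:1703.00091.

[5] Z. Lu, E. Ie, F. Sha. Mean-field approximation to Gaussian-softmax integral with application to uncertainty estimation. arXiv:2006.07584.

[6] M. Hobbhahn, A. Kristiadi, P. Hennig. Fast predictive uncertainty for classification with Bayesian deep networks. UAI 2022.

[7] P. Cotton. Scalable inversion of contests with correlated performances, including softmax and multinomial probit. arXiv:2609.01133.

[8] D. Pirjol. The logistic-normal integral and its generalizations. *J. Comput. Appl. Math.* 237, 2013.

[9] R. Li. Certified minimax normal-scale mixtures for the logistic-normal integral. arXiv:2611.32270.

[10] H. Cohen, F. Rodriguez Villegas, D. Zagier. Convergence acceleration of alternating series. *Experimental Mathematics* 9, 2000.

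[11] Y. Chu, M. Raginsky. Upper and lower bounds on expected soft maxima of Gaussian processes. arXiv:2606.22611.

[12] J. Neveu. Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Ann. Inst. H. Poincaré B* 12, 1976.

[13] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

[14] T. Nishiyama. A new lower bound for Kullback-Leibler divergence based on Hammersley-Chapman-Robbins bound. arXiv:1907.00288.

[15] T. Nishiyama, I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy* 22(5):563, 2020.

## Appendix A: Brownian Interpolation

Throughout Appendices A and B, $d=\mathrm{KL}(\boldsymbol p,\tilde{\boldsymbol p})$. We assume $\sigma>0$, since otherwise $d=V=0$. For a probability vector $\nu$, we write $E_\nu f=\sum_c\nu_cf_c$.

### A.1 The Interpolating Process

Let $v_c$ be the rows of $\boldsymbol\Sigma^{1/2}$, so that $|v_c|=\sigma_c$. Let $(B_t)_{t\in[0,1]}$ be a standard Brownian motion in $\mathbb R^C$ with filtration $\mathcal F_t$. Put $Y_c(t)=\mu_c+\langle v_c,B_t\rangle$, realise $\boldsymbol Y$ as $\boldsymbol Y(1)$, and define
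$$
Q_c(t)=\mathbb E[Q_c\mid\mathcal F_t],\quad S_t=\sum_cQ_c(t),\quad R_t=\frac{S_t}{m},\quad \pi_c(t)=\frac{Q_c(t)}{S_t}.
$$
Then $\pi(0)=\tilde{\boldsymbol p}$ and $\pi(1)=\boldsymbol P$. The process $R$ is a martingale with $R_0=1$ and $\mathbb E(R_1-1)^2=V$.

Write $q(y,s^2)=\mathbb E\varphi(y+sZ)$, where $Z$ is standard Normal. Then $Q_c(t)=q(Y_c(t),\sigma_c^2(1-t))$, and Itô's formula gives
$$
\mathrm dQ_c(t)=Q_c(t)\langle u_c,\mathrm dB_t\rangle,\qquad u_c=w_cv_c,\qquad w_c=(\partial_y\log q)\big(Y_c(t),\sigma_c^2(1-t)\big)\ge0 .
$$
We often suppress the time argument, and we write $u_\nu=\sum_c\nu_cu_c$. Summing over $c$,
$$
\mathrm dR=R\langle u_\pi,\mathrm dB\rangle,\qquad \mathrm d\log R=\langle u_\pi,\mathrm dB\rangle-\tfrac12|u_\pi|^2\,\mathrm dt. \tag{6}
$$

For normCDF we also use
$$
L_t=\log\frac{C}{S_t}\ge0,\qquad a_t=\frac{\sigma^2}{1+\sigma^2(1-t)},\qquad \zeta_t=\exp\int_0^ta_s\,\mathrm ds .
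$$
Note that $\zeta_1=1+\sigma^2$ and $\tau^2=2\sigma^2(L_0+1)$.

**Lemma A.1.** *For $\exp$ and $\rho$, $|u_c|\le\sigma$. For $\rho$ and $\Phi$, $w_c^2\le2\log(1/Q_c(t))$. For $\Phi$, every probability vector $\nu$ satisfies*
$$
E_\nu|u|^2\le2a_t\big(L_t+\mathrm{KL}(\nu,\pi)\big). \tag{7}
$$

*Proof.* For $\exp$, $w_c=1$. For $\rho$, the identity $\rho'=\rho-\rho^2$ and Jensen's inequality give $w_c\le1-Q_c(t)\le1$. Hence $w_c^2\le1-Q_c(t)\le\log(1/Q_c(t))$.

For $\Phi$, fix $z$ and let $x=\Phi'(z)/\Phi(z)=\mathbb E[-Z\mid Z\le z]$. By Jensen's inequality,
$$
e^{x^2}\le\mathbb E[e^{-xZ}\mid Z\le z]\le e^{x^2/2}/\Phi(z),
$$
so $x^2\le2\log(1/\Phi(z))$. Since $q(y,s^2)=\Phi(y/\sqrt{1+s^2})$, this yields
$$
w_c^2\le\frac{2\log(1/Q_c(t))}{1+\sigma_c^2(1-t)},\qquad |u_c|^2\le2a_t\log\frac1{Q_c(t)} .
$$
Finally, $\sum_c\nu_c\log(1/Q_c(t))=\mathrm{KL}(\nu,\pi)+H(\nu)-\log S_t$, and the entropy $H(\nu)$ is at most $\log C$. ∎

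For a fixed instance, $|\log Q_c(t)|$ and $|u_c|$ grow at most polynomially in $|B_t|$, and $R_t$ grows at most exponentially, uniformly in $t$. We use $1/R_t$ as an integrand only up to a stopping time at which it is still bounded. The stochastic integrals below are therefore true martingales.

### A.2 The Quadratic Bound

**Lemma A.2.** *We have $d\le\sigma^2/2$ for $\exp$ and $\rho$, and $d\le\sigma^2\log(C/m)$ for $\Phi$.*

*Proof.* We have $\tilde p_c=\mathbb E[P_cR_1]$. Jensen's inequality under the density $P_c/p_c$ gives $p_c\log(\tilde p_c/p_c)\ge\mathbb E[P_c\log R_1]$. Summing over $c$ and using (6),
$$
d\le-\mathbb E\log R_1=\tfrac12\,\mathbb E\int_0^1|u_\pi|^2\,\mathrm dt .
$$
This settles $\exp$ and $\rho$.

For $\Phi$, (7) gives $|u_\pi|^2\le2a_tL_t$, so $\frac{\mathrm d}{\mathrm dt}\mathbb EL_t=\frac12\mathbb E|u_\pi|^2\le a_t\mathbb EL_t$. By Grönwall's inequality,
$$-\mathbb E\log R_1=\mathbb EL_1-L_0\le(\zeta_1-1)L_0=\sigma^2L_0 .\qquad∎$$

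### A.3 An Identity for the Error

Let $\lambda\in C^1[0,1]$ satisfy $\lambda(0)=1$, $\lambda(1)=0$ and $\lambda'<0$. Put $f_c=\log(p_c/\tilde p_c)$. For $t<1$, define the probability vector $\nu_c(t)\propto\pi_c(t)e^{\lambda(t)f_c}$, and
$$
D_t=\mathrm{KL}(\nu(t),\pi(t)),\qquad
G_t=\frac{|u_\pi|^2-|u_\nu|^2}{2\lambda}-\frac{|\lambda'|D_t}{\lambda^2}. \tag{8}
$$

**Lemma A.3.** *(i) $d=\mathbb E\int_0^1G_t\,\mathrm dt$.*

*(ii) Take $\lambda(t)=1-t$, $r\in[1/e,1)$ and $\theta=\inf\{t:R_t=r\}\wedge1$. Then*
$$
d\le\mathbb E\int_0^\theta G_t\,\mathrm dt+\frac{\tau^2}{2}\Pr(\theta<1).
$$

*Proof.* Let $F_t=\lambda^{-1}\log E_\pi e^{\lambda f}$. Then $F_0=0$, and $F$ extends continuously to $F_1=\sum_cP_cf_c$, whose mean is $d$.

Write $F=(\log N-\log S)/\lambda$ with $N_t=\sum_cQ_c(t)e^{\lambda f_c}$. We have
$$
\mathrm d\log N=\langle u_\nu,\mathrm dB\rangle+\big(\lambda'E_\nu f-\tfrac12|u_\nu|^2\big)\mathrm dt,\qquad D_t=\lambda\,(E_\nu f-F_t).
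$$
Together with (6), these give
$$
\mathrm dF_t=\lambda^{-1}\langle u_\nu-u_\pi,\mathrm dB_t\rangle+G_t\,\mathrm dt .
$$
There is no singularity at $t=1$, because $\nu_c/\pi_c=1+O(\lambda)$ and $D_t=O(\lambda^2)$, with constants depending only on $f$. Taking expectations proves (i). Likewise, $\mathbb EF_\theta=\mathbb E\int_0^\theta G_t\,\mathrm dt$.

For (ii), condition on $\mathcal F_\theta$ on the event $\{\theta<1\}$. By the strong Markov property, $\boldsymbol Y$ is then Gaussian with covariance $(1-\theta)\boldsymbol\Sigma$. Its expected total activation is $rm\ge m/e$, and its approximation (1) is $\pi(\theta)$. Let $\boldsymbol p^\theta=\mathbb E[\boldsymbol P\mid\mathcal F_\theta]$. Lemma A.2, applied to this conditional law, gives
$$\mathrm{KL}(\boldsymbol p^\theta,\pi(\theta))\le(1-\theta)\tau^2/2$$
for all three activations.

Now use the Gibbs variational inequality: for probability vectors $\alpha,\pi$ and any $h\in\mathbb R^C$,
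$$
E_\alpha h\le\log E_\pi e^h+\mathrm{KL}(\alpha,\pi). \tag{9}
$$
With $\alpha=\boldsymbol p^\theta$ and $h=(1-\theta)f$, it gives $\mathbb E[F_1\mid\mathcal F_\theta]\le F_\theta+\tau^2/2$ on $\{\theta<1\}$. On $\{\theta=1\}$ we have $F_1=F_\theta$. Taking expectations finishes the proof. ∎

## Appendix B: Analysis of the Upper Bounds

### B.1 A Moment Inequality

The following lemma is the source of the sharp constant.

**Lemma B.1.** *Let $\pi,\nu$ be positive probability vectors, $D=\mathrm{KL}(\nu,\pi)$, and $A>0$. Let $u_c$ be Euclidean vectors with $E_\pi|u|^2\le A$. If $E_\nu|u|^2\le A$ or $D\ge1/2$, then*
$$
|u_\pi|^2-|u_\nu|^2\le\min\big\{A,\ 2|u_\pi|\sqrt A\big\}\sqrt{2D}.
$$

*Proof.* Put $x=|u_\pi|\le\sqrt A$ and $y=|u_\nu|$. We may assume $y<x$. If $D\ge1/2$, the claim follows from $x^2\le\min\{A,x\sqrt A\}$. So assume $E_\nu|u|^2\le A$.

Let $\pi^s=(1-s)\pi+s\nu$ and $\gamma=u_\nu-u_\pi$. Taylor's formula for $s\mapsto\mathrm{KL}(\pi^s,\pi)$ gives
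$$
D=\int_0^1(1-s)J(s)\,\mathrm ds,\qquad J(s)=\sum_c\frac{(\nu_c-\pi_c)^2}{\pi_c^s}.
$$
Since $\gamma=\sum_c(\nu_c-\pi_c)(u_c-u_{\pi^s})$, the Cauchy–Schwarz inequality gives
$$
|\gamma|^2\le J(s)\big(A-|u_{\pi^s}|^2\big). \tag{10}
$$
In particular $|\gamma|^2\le2AD$. Hence $x^2-y^2\le2x|\gamma|\le2x\sqrt A\sqrt{2D}$, which is the second bound.

For the first, combine (10) with $4z^2(A-z^2)\le A^2$ to get $A^2J(s)\ge4|\gamma|^2|u_{\pi^s}|^2$. Let $s_0=(x-y)/|\gamma|\le1$. For $s\le s_0$ we have $|u_{\pi^s}|\ge x-s|\gamma|\ge0$ and $1-s\ge s_0-s$. Restricting the integral to $[0,s_0]$ and substituting $z=x-s|\gamma|$,
$$
A^2D\ge\int_y^x4z^2(z-y)\,\mathrm dz\ge\int_y^x2z(z^2-y^2)\,\mathrm dz=\frac{(x^2-y^2)^2}{2}.\qquad∎
$$

Set $A_t=\sigma^2$ for $\exp$ and $\rho$, and $A_t=a_t(2L_t+1)$ for $\Phi$. By Lemma A.1, the vectors $\pi(t),\nu(t)$ satisfy the hypotheses of Lemma B.1 with $A=A_t$. For $\Phi$, this is because (7) gives $E_\nu|u|^2\le A_t$ whenever $D_t\le1/2$.

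Let $K$ denote the minimum in Lemma B.1, and let $z=\sqrt{2D_t}/\lambda$. Then (8) gives $G_t\le Kz/2-|\lambda'|z^2/2\le K^2/(8|\lambda'|)$. That is,
$$
G_t\le\frac1{|\lambda'(t)|}\min\Big\{\frac{A_t^2}{8},\ \frac{A_t|u_\pi|^2}{2}\Big\}. \tag{11}
$$

### B.2 Proof of Theorem 3.1(a)

The bound $\tau^2/2$ follows from Lemma A.2.

**The bound $\tau^4/8$.** For $\exp$ and $\rho$, take $\lambda=1-t$ and combine (11) with Lemma A.3(i).

For $\Phi$, equations (6) and (7) give
$$
\frac{\mathrm d}{\mathrm dt}\mathbb E(L_t+1)^2=\mathbb E\big[(L_t+2)|u_\pi|^2\big]\le2a_t\mathbb E[L_t(L_t+2)]\le2a_t\mathbb E(L_t+1)^2 .
$$
Thus $\mathbb E(L_t+1)^2\le\zeta_t^2(L_0+1)^2$. Choose $\lambda(t)=1-(\zeta_t-1)/\sigma^2$, for which $|\lambda'|=a_t\zeta_t/\sigma^2$. Then
$$
\mathbb EA_t^2\le4a_t^2\zeta_t^2(L_0+1)^2=\tau^4|\lambda'(t)|^2 .
$$
By (11) and Lemma A.3(i), $d\le\frac{\tau^4}{8}\int_0^1|\lambda'|\,\mathrm dt=\tau^4/8$.

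**The bound $4\tau^2V$.** Apply Lemma A.3(ii) with $r=e^{-1/2}$. For $t\le\theta$ we have $A_t\le\tau^2$. For $\Phi$, this follows from $a_t\le\sigma^2$ and $L_t\le L_0+1/2$.

Let $\psi(x)=x-1-\log x$. By (6) and optional stopping, $\frac12\mathbb E\int_0^\theta|u_\pi|^2\,\mathrm dt=\mathbb E\psi(R_\theta)$. So (11) yields
$$
d\le\tau^2\,\mathbb E\big[\psi(R_\theta)+\tfrac12\mathbf 1_{\{\theta<1\}}\big].
$$
On $\{\theta<1\}$, the bracket equals $r$. Moreover $r\le4(1-r)^2$, since $(1-r)^2/r=4\sinh^2(1/4)\ge1/4$. On $\{\theta=1\}$ we have $R_\theta\ge r$, and $\psi(x)\le(x-1)^2/x\le4(x-1)^2$ for $x\ge r$.

In both cases the bracket is at most $4(R_\theta-1)^2$. Finally, $\mathbb E(R_\theta-1)^2\le V$. ∎

### B.3 Proof of Theorem 3.1(b)

Lemma A.1 gives $Q_c(t)\le e^{-w_c^2/2}$, and therefore $Q_c(t)w_c^2\le2/e$. Consequently
$$
|u_\pi|^2\le\|\boldsymbol\Sigma\|\sum_c\pi_c^2w_c^2\le\frac2e\cdot\frac{\eta}{R_t}. \tag{12}
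$$
It follows that $V=\mathbb E\int_0^1R_t^2|u_\pi|^2\,\mathrm dt\le\eta$.

If $2\sigma^2\eta>1$, part (a) gives $d\le4\tau^2V\le8\tau^4\eta V$, which suffices. So assume $2\sigma^2\eta\le1$. We apply Lemma A.3(ii) with $r=1/e$ and bound its two terms.

**The integral.** Let $h_c=\langle u_c,u_\pi\rangle$. Then
$$|u_\pi|^2-|u_\nu|^2\le2\langle u_\pi,u_\pi-u_\nu\rangle=2(E_\pi h-E_\nu h).$$
Using (9), then $\log x\le x-1$, and then $0<\lambda\le1$,
$$
\lambda^2G_t\le\lambda E_\pi h+\log E_\pi e^{-\lambda h}\le E_\pi\big[e^{-\lambda h}-1+\lambda h\big]\le\frac{\lambda^2}{2}E_\pi\big[h^2e^{|h|}\big].
$$
For $t\le\theta$, (12) gives $\sigma^2|u_\pi|^2\le2\sigma^2\eta\le1$, so $|h_c|\le w_c$. The maximum of $w^2e^{w-w^2/2}$ over $w\ge0$ is $4$, attained at $w=2$. Hence
$$
G_t\le\frac1{2S_t}\sum_cw_c^2e^{w_c-w_c^2/2}\langle v_c,u_\pi\rangle^2\le\frac{2\|\boldsymbol\Sigma\|\,|u_\pi|^2}{S_t}=2\eta\,\frac{|u_\pi|^2}{R_t}.
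$$
The drift of $1/R_t$ is $|u_\pi|^2/R_t$, and $\mathbb ER_\theta=1$. Therefore
$$
\mathbb E\int_0^\theta G_t\,\mathrm dt\le2\eta\,\mathbb E\Big[\frac1{R_\theta}-1\Big]=2\eta\,\mathbb E\frac{(R_\theta-1)^2}{R_\theta}\le2e\,\eta V .
$$

**The stopping probability.** Apply Itô's formula to the $C^2$ function $(1-x)_+^4$ and use (12):
$$
(1-r)^4\Pr(\theta<1)\le6\,\mathbb E\int_0^\theta(1-R_t)_+^2R_t^2|u_\pi|^2\,\mathrm dt\le6\eta\int_0^1\mathbb E(1-R_t)^2\,\mathrm dt\le6\eta V .
$$
Thus $\Pr(\theta<1)\le38\eta V$.

Altogether, $d\le(2e+19\tau^2)\eta V\le10(1+\tau^2)^2\eta V$. ∎

### B.4 Proof of Theorem 3.1(c)

Let $g_c=\log(q_c/\hat q_c)$. Then $\log(\tilde p_c/\hat p_c)=g_c+\log E_{\tilde p}e^{-g}\le\omega$, which gives the first bound. The same identity gives
$$
\mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})=d+(E_pg-E_{\tilde p}g)+\log E_{\tilde p}e^{-(g-E_{\tilde p}g)} .
$$
The middle term is at most $\omega\sqrt{d/2}$ by Pinsker's inequality. The last is at most $\omega^2/8$ by Hoeffding's lemma. The resulting sum is $(\sqrt d+\omega/\sqrt8)^2$. ∎

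### B.5 Proof of Corollary 3.2

By compactness, $q_{\min}>0$ and $\Delta<1$. Since $m\ge Cq_{\min}$, the scale $\tau$ and the ratio $\tau/\sigma$ are bounded in terms of $\mathcal K$. Also $1-\Delta\le\hat q_c/q_c\le1+\delta/q_{\min}$, so $\omega\le M(\mathcal K)$.

Theorem 3.1(c) gives $\mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})\le2d+\min\{\omega,\omega^2/4\}$. Now (3) follows from Theorem 3.1(b), because $\eta V=\|\boldsymbol\Sigma\|\operatorname{Var}(S)/m^3$.

For (4), first note that $\mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})\le c_{\mathcal K}\sigma^4$. This follows from Theorem 3.1(a) for $\Phi$ and from Proposition 5.1 for $\rho$. Gaussian integration by parts gives $\operatorname{Cov}(Q_c,Y_c)=\sigma_c^2\,\mathbb E\varphi'(Y_c)$. By Cauchy–Schwarz,
$$\operatorname{Var}Q_c\ge\sigma_c^2\big(\mathbb E\varphi'(Y_c)\big)^2.$$
The factor $\mathbb E\varphi'(Y_c)$ is positive and continuous on $\mathcal K$, so it is bounded below. Enlarging $c_{\mathcal K}$ gives (4). ∎

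## Appendix C: Analysis of the Lower Bounds

### C.1 Proof of Theorem 4.1

The vector $\tilde{\boldsymbol p}$ is a marginal rule, so $\mathcal R_\varphi\le\mathcal W_\varphi$. The last inequality is Theorem 3.1(a). For the first inequality, we reproduce any softmax instance using many classes with identical marginals.

**Construction.** Fix a softmax instance with $K$ classes and logits $\mu^0_k+X_k$, where $\boldsymbol X$ is centred Gaussian with variances $s_k^2\le t^2$. Let $\boldsymbol p^0$ be its predictive and $\boldsymbol\alpha$ its approximation (1). Its random probability vector is the normalisation of $(\alpha_ke^{X_k-s_k^2/2})_k$.

For large $C$, partition $\{1,\dots,C\}$ into groups $\Gamma_k$ with $|\Gamma_k|/C\to\alpha_k$. Let $\xi_c$ be independent standard Normals, independent of $\boldsymbol X$. For $c\in\Gamma_k$ put
$$
Z_c=\Big(X_k+\sqrt{t^2-s_k^2}\;\xi_c\Big)\Big/t,\qquad Y_c=\mu_*+\sigma_*Z_c .
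$$
Each $Z_c$ is standard Normal. Take $\sigma_*=t$ for $\exp$ and $\rho$, and $\sigma_*=t/\sqrt{2\log(eC)}$ for $\Phi$. Choose $\mu_*$ so that $q_c=1/C$. Then $m=1$ and $\tau=t$.

**Limit of the activations.** We claim that for each fixed $z$,
$$
\Psi_C(z):=C\varphi(\mu_*+\sigma_*z)\longrightarrow\Psi(z):=e^{tz-t^2/2}. \tag{13}
$$

For $\exp$ this is an equality.

For $\rho$, we have $\mu_*\to-\infty$ and $e^{-\mu_*}\rho(\mu_*+tz)\to e^{tz}$ from below. Dominated convergence gives $e^{-\mu_*}/C\to e^{t^2/2}$, and (13) follows.

For $\Phi$, let $z_C=\Phi^{-1}(1/C)\sim-\sqrt{2\log C}$. Then $\mu_*+\sigma_*z=z_C+\varepsilon_C$, where
$$
\varepsilon_C=\sigma_*z+z_C\big(\sqrt{1+\sigma_*^2}-1\big),\qquad |z_C|\,\varepsilon_C\to tz-t^2/2 .
$$
Since $(\log\Phi)'(y)\sim|y|$ as $y\to-\infty$, we get $\Psi_C(z)=\Phi(z_C+\varepsilon_C)/\Phi(z_C)\to\Psi(z)$.

**Limit of the predictive.** Both $\Psi_C(Z)$ and $\Psi(Z)$ have mean one, so Scheffé's lemma gives $\mathbb E|\Psi_C(Z)-\Psi(Z)|\to0$. Combined with the law of large numbers conditional on $\boldsymbol X$, this shows
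$$
\sum_{c\in\Gamma_k}Q_c=\frac1C\sum_{c\in\Gamma_k}\Psi_C(Z_c)\longrightarrow\alpha_ke^{X_k-s_k^2/2}\quad\text{in probability}.
$$
By bounded convergence, $\sum_{c\in\Gamma_k}p_c\to p^0_k$. Let $\boldsymbol U$ be the uniform vector on $C$ classes. Merging each group into one class and using the data-processing inequality,
$$
\liminf_{C\to\infty}\mathrm{KL}(\boldsymbol p,\boldsymbol U)\ge\mathrm{KL}(\boldsymbol p^0,\boldsymbol\alpha).
$$

**Symmetrisation.** The $C$ cyclic relabellings of this instance have the same means and variances. A marginal rule therefore returns the same vector $\boldsymbol g$ for all of them. Its average error over these instances is
$$
-H(\boldsymbol p)-\frac1C\sum_c\log g_c\ge-H(\boldsymbol p)+\log C=\mathrm{KL}(\boldsymbol p,\boldsymbol U).
$$
Letting $C\to\infty$ and taking the supremum over softmax instances proves $\mathcal R_\varphi(t)\ge\mathcal W_{\exp}(t)$. Only instances with $m=1$ were used.

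**Asymptotics.** It remains to bound $\mathcal W_{\exp}$ from below.

For $t\to0$, take the two logits $(\ell+tZ,-tZ)$ and put $a=\rho(\ell)=\tilde p_1$. Then
$$p_1=\mathbb E\rho(\ell+2tZ)=a+2t^2a(1-a)(1-2a)+O(t^4),$$
so $\mathrm{KL}(\boldsymbol p,\tilde{\boldsymbol p})=2t^4a(1-a)(1-2a)^2+O(t^6)$. Choosing $(1-2a)^2=1/2$ gives $t^4/8+O(t^6)$.

For $t\to\infty$, take the logits $(tZ-t^{3/2},0)$. Then $p_2\to1$, while $\log(1/\tilde p_2)\ge t^2/2-t^{3/2}$. Hence
$$\mathrm{KL}(\boldsymbol p,\tilde{\boldsymbol p})\ge p_2\log(1/\tilde p_2)-\log2\ge(1-o(1))\,t^2/2.\qquad∎$$

### C.2 Proof of Proposition 4.2

(i) By symmetry $q_c=\hat q_c=1/2$. So $m=N$, and the stated values of $V$ and $\eta$ follow. Let $R=S/m$, which is at most $3/2$. The deterministic classes have total mass $1/2$ under $\tilde{\boldsymbol p}$. Under $\boldsymbol p$ their mass is
$$
\frac12\mathbb E\frac1R=\frac12+\frac12\mathbb E\frac{(R-1)^2}{R}\ge\frac12+\frac V3 .
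$$
Pinsker's inequality gives $\mathrm{KL}(\boldsymbol p,\tilde{\boldsymbol p})\ge2V^2/9$.

(ii) Let $Y\sim\mathcal N(1,s^2)$. As $s\to0$,
$$\operatorname{Cov}(\varphi(Y),\varphi'(Y))=s^2\varphi'(1)\varphi''(1)+o(s^2).$$
Fix $s>0$ small enough that this covariance is nonzero, and take the logits $(Y,\varepsilon-Y)$ with $\varepsilon\to0$.

Since $\varphi(-y)=1-\varphi(y)$ and $\varphi''$ is bounded, $S=1+\varepsilon\varphi'(Y)+O(\varepsilon^2)$ uniformly. Thus $\operatorname{Var}S=\Theta(\varepsilon^2)$, and
$$
p_1-\tilde p_1=-\operatorname{Cov}(P_1,S)/m=-\varepsilon\operatorname{Cov}(\varphi(Y),\varphi'(Y))+O(\varepsilon^2).
$$
Pinsker's inequality again finishes the proof. ∎

## Appendix D: Gaussian Sigmoid Integrals

### D.1 Proof of Proposition 5.1

We compare both $q_c$ and $\hat q_c$ with $\rho(\mu_c)$.

The function $\log\rho$ has first derivative in $(0,1)$ and second derivative in $[-1/4,0)$. Bounding it by its tangent at $\mu_c$ gives $q_c\le\rho(\mu_c)e^{\sigma^2/2}$. Jensen's inequality gives $\log q_c\ge\mathbb E\log\rho(Y_c)\ge\log\rho(\mu_c)-\sigma^2/8$.

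Next let $\kappa_c=(1+\pi\sigma_c^2/8)^{-1/2}$, so that $1-\kappa_c\le\log(1/\kappa_c)\le\sigma^2/5$. We have
$$
\log\frac{\hat q_c}{\rho(\mu_c)}=-\int_{\kappa_c}^1\mu_c\,\rho(-s\mu_c)\,\mathrm ds .
$$
For $\mu_c\le0$ this lies in $[0,\beta\sigma^2/5]$. For $\mu_c>0$ it lies in $[-\sigma^2/5,0]$, because $x\rho(-x)\le1$.

Adding the ranges, $\omega\le(5/8+1/5+\beta/5)\sigma^2\le(1+\beta/5)\sigma^2$. Theorem 3.1(a) and (c) give $\mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})\le(\sigma^2+\omega)^2/8$, and the stated bound follows.

For the last assertion, fix $\sigma>0$ and put $\kappa=(1+\pi\sigma^2/8)^{-1/2}<1$. Let $Y_1=0$. Let the other logits be independent $\mathcal N(\mu_*,\sigma^2)$, with $\mu_*\le0$ chosen so that $q_c=1/(2(C-1))$. Then $m=1$, and $p_1=\mathbb E[1/(2S)]\ge1/2$ by Jensen's inequality.

The upper bound on $q_c$ above gives $e^{\mu_*}\ge e^{-\sigma^2/2}/(2C)$. Also $\hat q_c\ge e^{\kappa\mu_*}/2$ for $c\ge2$. Hence $\hat p_1=O(C^{\kappa-1})$. Merging classes $2,\dots,C$,
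$$
\mathrm{KL}(\boldsymbol p,\hat{\boldsymbol p})\ge p_1\log\frac1{\hat p_1}-\log2\ge\frac{1-\kappa}{2}\log C-O(1)\longrightarrow\infty .\qquad∎
$$

### D.2 Proof of Proposition 5.2

Since $\rho(y)=\min(1,e^y)/(1+e^{-|y|})$, the definition of the $b_k$ gives
$$
\rho_n(y):=\min(1,e^y)\sum_{k=0}^{n-1}b_ke^{-k|y|}=\rho(y)\Big(1-\frac{T_n(1-2e^{-|y|})}{T_n(3)}\Big).
$$
As $|T_n|\le1$ on $[-1,1]$, we have $|\rho_n/\rho-1|\le\varepsilon:=1/T_n(3)$ everywhere. Here $\varepsilon\le\min\{1/3,\ 2(3+\sqrt8)^{-n}\}$.

Completing the square shows that $I_k(\mu,s)=\mathbb E[e^{kY}\mathbf 1_{\{Y<0\}}]$ for $Y\sim\mathcal N(\mu,s^2)$. So (5) equals $\mathbb E\rho_n(Y_c)$, and $|\hat q_c/q_c-1|\le\varepsilon$ for every $c$. Therefore
$$
\omega\le\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{2\varepsilon}{1-\varepsilon^2}\le\frac94\varepsilon\le5^{1-n}.
$$
Theorem 3.1(a) and (c) complete the proof. ∎
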